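\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\menu}{\mathcal{M}}
\newcommand{\bands}{\mathcal{Z}}

\begin{document}
\title{Strategyproof Approximation of Maximin Fair Shares\\ under Cost Utilities with Free Disposal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Approximation of Maximin Fair Shares}
\institute{}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods, without payments, to strategic agents with \emph{cost utilities}. Every good has a public cost, every agent privately approves a set of goods, and she values a bundle at the total cost of the goods in it that she approves. We ask what fraction of the \emph{maximin fair share} (MMS) a deterministic strategyproof mechanism can guarantee when the costs and the number of goods are arbitrary.

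Our main result is a deterministic, strategyproof, polynomial time mechanism that may leave goods unallocated, and gives each of $n$ agents an $\Omega(1/\sqrt{\log n})$ fraction of her MMS. The fraction does not depend on the number of goods. It is also independent of $n$ if the number of distinct costs, or the ratio between costs, is bounded. A second mechanism with the same properties gives every agent her full $1$-out-of-$7n$ maximin share and attains half of the optimal welfare. For two agents, we obtain $2/3$ of the MMS with a strategyproof mechanism that is also Pareto efficient.
\end{abstract}

\section{Introduction}

A rule for dividing goods is fair only with respect to the preferences it is given. If agents can gain by misreporting, its guarantees need not hold for their true preferences. It is therefore natural to look for rules that are both fair and \emph{strategyproof}.

We measure fairness by the \emph{maximin fair share} (MMS) of Budish~\cite{B11}. This is the value an agent can secure by splitting the goods into one bundle per agent and choosing last. With additive valuations it cannot always be given to everyone~\cite{KPW18}, but $7/9$ of it can~\cite{HZ25}. Incentives make the problem much harder. With two additive agents and $m$ goods, a deterministic strategyproof mechanism that allocates every good cannot guarantee more than $1/\lfloor m/2\rfloor$ of the MMS~\cite{ABCM17}. The best known exception is binary valuations, for which strategyproofness, efficiency and the full MMS are compatible~\cite{BEF21,HPPS20}. There, however, an agent must regard all the goods she wants as equally valuable.

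\emph{Cost utilities} remove this assumption while keeping reports simple. Goods have known costs, and each agent only says which goods she wants. Botan, Ritossa, Suzuki and Walsh~\cite{BRSW23} asked whether maximin fair shares can be guaranteed by a strategyproof mechanism in this domain. They gave a strategyproof, Pareto efficient MMS mechanism for $n$ agents and $n+2$ goods, and proved that there is none for two agents and five goods. This leaves two very different possibilities for many goods. The achievable fraction of the MMS might tend to zero as $m$ grows, or it might be bounded away from zero. We prove the latter for every number of agents, provided goods may be left unallocated.

\paragraph{Related Work.}
Cost utilities also appear under the names restricted additive valuations and generalised binary valuations~\cite{ARS22,CFPT22}. Besides their results on incentives, Botan et al.~\cite{BRSW23} prove that MMS allocations exist for three agents and for laminar approval sets.

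For additive valuations, letting $n-1$ agents pick one good each and giving the rest to the last agent is strategyproof and guarantees $1/\lfloor (m-n+2)/2\rfloor$ of the MMS~\cite{ABM16}. Babaioff and Manaker Morag~\cite{BM24} show that this is optimal among non-bossy and neutral strategyproof mechanisms. We know of no earlier deterministic strategyproof mechanism for general cost utilities whose guarantee is independent of $m$. Randomised mechanisms can guarantee a logarithmic~\cite{BFM26} and even a constant~\cite{MTW26} approximation of the MMS for additive valuations, but they are truthful only in expectation.

We draw on several earlier ideas. Free disposal is used for truthful cake cutting by Chen et al.~\cite{CLPP13}. For divisible goods, Cole, Gkatzelis and Goel~\cite{CGG13} decide how much to discard by comparing the outcomes with and without each agent. Aleksandrov et al.~\cite{AAGW15} show that their online Balanced Like mechanism is strategyproof for two agents with binary valuations, but not for three. We meet the same divide for picking sequences. The $1$-out-of-$d$ relaxation of the MMS goes back to Budish~\cite{B11}; see also~\cite{HSS22}.

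\paragraph{Our Contribution.}
All our mechanisms are deterministic, use no payments, run in polynomial time, and are strategyproof for cost utilities with public costs. The first two work for any number of agents and goods, and may leave approved goods unallocated.
\begin{itemize}
\item Theorem~\ref{thm:ordinal} gives every agent her $1$-out-of-$7n$ maximin share, and attains half of the optimal welfare.
\item Theorem~\ref{thm:main}, our main result, gives every agent an $\Omega(1/\sqrt{\min\{k,\log n\}})$ fraction of her MMS, where $k$ is the number of distinct costs after rounding up to powers of two. For large $n$ this exceeds what any rule that sees only the order of the costs can guarantee, even without incentive constraints.
\item Proposition~\ref{prop:two} gives two agents $2/3$ of their MMS in a Pareto efficient allocation.
\end{itemize}
We do not obtain a constant fraction of the MMS for all $n$ and all costs. The constant in Theorem~\ref{thm:main} is also very small, and we have not optimised it.

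Both theorems use the same method. For each agent we simulate a picking process among the \emph{other} agents, and let her choose from the goods that this simulation leaves free. She cannot influence what she is offered, so she has no reason to lie. The difficulty is that the $n$ choices come from $n$ different simulations and must still be disjoint. We arrange that every agent chooses goods near the top of her remaining list, and that the simulations reserve enough for her to cover any displacement that one absent agent could cause.

\paragraph{Paper Outline.}
Section~\ref{sec:prelims} defines the model. Section~\ref{sec:many} develops the method and proves both theorems. Section~\ref{sec:two} treats two agents, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

There is a set $N=\{1,\dots,n\}$ of $n\geq 2$ \emph{agents} and a set $M$ of $m$ indivisible \emph{goods}. Logarithms are to base two, and powers of a number may have negative exponents.

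\paragraph{Preferences.}
Each good $g$ has a public \emph{cost} $c(g)>0$, and $c(T)=\sum_{g\in T}c(g)$. For statements about running time, costs are rationals written in binary. Agent $i$ has a private \emph{approval set} $A_i\subseteq M$, and her valuation is $v_i(T)=c(T\cap A_i)$.

We fix an order $\prec$ on $M$ from the most to the least costly good, with ties broken by index. The words \emph{first}, \emph{last} and \emph{prefix}, applied to a set of goods, refer to this order. The \emph{rank} of a good in a set is its position in that set.

\paragraph{Allocations and Mechanisms.}
An \emph{allocation} $(B_1,\dots,B_n)$ consists of pairwise disjoint subsets of $M$. We assume \emph{free disposal}, so the bundles need not cover $M$. A \emph{mechanism} knows the costs and maps reported approval sets to an allocation. It is \emph{strategyproof} if, whatever the others report, no agent obtains a higher value from a false report than from her true one.

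\paragraph{Fairness and Efficiency.}
The \emph{$1$-out-of-$d$ maximin share} of agent $i$ is
\[
\MMS_i^d=\max_{(P_1,\dots,P_d)}\ \min_{1\leq \ell\leq d} v_i(P_\ell),
\]
where the maximum is over partitions of $M$ into $d$ possibly empty bundles. Her maximin fair share is $\MMS_i^n$. An allocation is \emph{$\alpha$-MMS} if $v_i(B_i)\geq\alpha\,\MMS_i^n$ for all $i$.

The \emph{welfare} of an allocation is $\sum_i v_i(B_i)$, and the optimal welfare is $c(\bigcup_i A_i)$. An allocation is \emph{Pareto efficient} if no agent can be made better off without making another worse off. In particular this holds when every good in $\bigcup_iA_i$ goes to an agent who approves it.

\section{Strategyproof Maximin Fair Share Guarantees}\label{sec:many}

Section~\ref{sec:tools} introduces two tools. Section~\ref{sec:ordinal} applies them in their simplest form, and Section~\ref{sec:main} proves the main result.

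\subsection{Menus and Rehearsals}\label{sec:tools}

A natural first attempt is to let the agents take turns picking their first remaining approved good. This fails with three agents. Let $g_1,g_2,g_3$ cost $4,3,2$, and let $A_1=M$, $A_2=\{g_1,g_3\}$ and $A_3=\{g_2\}$. In round robin, agent $1$ receives $\{g_1\}$. If she hides her approval of $g_1$, then agent $2$ takes it, and agent $1$ receives the better bundle $\{g_2,g_3\}$. She gains because her report changes what the others pick. We rule this out using the standard description of strategyproof mechanisms by menus.

\begin{lemma}\label{lem:menu}
Suppose each agent $i$ has a \emph{menu} $\menu_i\subseteq 2^M$ that is closed under taking subsets and does not depend on her report. If a mechanism always gives each agent $i$ a most costly member of $\menu_i$ among those contained in her reported set, then it is strategyproof.
\end{lemma}
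\begin{proof}
If a false report gives agent $i$ the bundle $T$, then $T\cap A_i$ belongs to $\menu_i$ and is contained in $A_i$. The true report therefore gives her at least $c(T\cap A_i)=v_i(T)$.\qed
\end{proof}

Our menus come from a simulation that we call a \emph{rehearsal}. In a rehearsal, every good is initially \emph{free} and may later become \emph{reserved}. Reserving a good does not allocate it.

Let the goods have positive \emph{weights} $w(g)$, such that $w(g)$ is an integer multiple of $w(h)$ whenever $g\prec h$. In a \emph{claim} by agent $j$ on a set $Z\subseteq M$ with \emph{quota} $q$, she reserves the longest prefix of the free goods in $A_j\cap Z$ that has weight at most $q$. Thus a good $g\in A_j\cap Z$ is certain to be reserved after the claim if, before it,
\begin{equation}\label{eq:reach}
w(\{h\in A_j\cap Z: h\preceq g,\ h\text{ is free}\})\leq q.
\end{equation}
We only use claims in which $q$ is a multiple of every weight in $Z$, or is smaller than every weight in $Z$. The next lemma is a weighted form of the familiar fact that a picking sequence does not amplify a difference between two sets of remaining goods.

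\begin{lemma}\label{lem:compare}
Let $U'\subseteq U$ be the reserved sets in two rehearsals, and consider a claim on $Z$ with quota $q$. Let $Y\subseteq M$ either contain $Z$ or be disjoint from it.
\begin{itemize}
\item[i)] If the claim is made in both rehearsals, then $U'\subseteq U$ still holds and $w((U\setminus U')\cap Y)$ does not increase.
\item[ii)] If it is made only in the rehearsal with reserved set $U$, then $U'\subseteq U$ still holds. The quantity $w((U\setminus U')\cap Y)$ increases by at most $q$ if $Z\subseteq Y$, and is unchanged otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
Part \textit{ii)} is immediate. For \textit{i)}, a good newly added to $U'$ satisfies \eqref{eq:reach} with respect to $U'$, and hence also with respect to $U$. This preserves the inclusion.

If $q$ is smaller than every weight in $Z$, nothing is reserved. Otherwise, as the claimant $j$ goes through her goods, both $q$ and the weight taken so far are multiples of the next weight. The next good therefore fits unless the quota is exactly filled. So she reserves weight $\min\{q,W\}$, where $W$ is the weight of the free goods in $A_j\cap Z$. It follows that $U'$ gains at least as much weight as $U$. All these gains lie in $Z$, which proves \textit{i)}.\qed
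\end{proof}

We compare the \emph{full} rehearsal, with reserved set $U$, to the rehearsal \emph{without $i$}, with reserved set $U^{-i}$. They run on a common timeline. In the rehearsal without $i$, nothing happens during the turns of agent $i$, so her report is never read.

\subsection{An Ordinal Guarantee}\label{sec:ordinal}

In this subsection all weights are $1$ and all claims are on $M$. Define
\[
q_1=Q_1=1,\qquad q_t=3^{t-2}\quad\text{and}\quad Q_t=2\cdot 3^{t-2}\quad\text{for }t\geq 2 .
\]
Let $s_t=Q_1+\dots+Q_t=3^{t-1}$ and $s_0=0$. Then $Q_t=q_t+s_{t-1}$ for every $t\geq1$. For $\ell\geq 1$, let $t(\ell)$ be the least $t$ with $q_1+\dots+q_t\geq\ell$.

The rehearsal has $t(m)$ rounds. The agents take turns in the order $1,\dots,n$ in odd rounds, and $n,\dots,1$ in even rounds. In round $t$ each agent makes a claim with quota $Q_t$. Let $F_i(t)$ be the set of goods that are free at agent $i$'s turn in round $t$ of the rehearsal without $i$. These sets shrink as $t$ grows.

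The menu of agent $i$ consists of all sets $\{h_1\prec\dots\prec h_p\}$ with $h_\ell\in F_i(t(\ell))$ for every $\ell$. Removing a good moves the later ones to earlier positions, so the menu is closed under subsets. To form $B_i$, the mechanism scans $A_i$ in order and adds each good that keeps $B_i$ in the menu. By induction on $\ell$, if a menu bundle contained in $A_i$ has an $\ell$-th good, then $B_i$ has an $\ell$-th good that comes no later. Hence $B_i$ is a most costly such bundle.

Let $B_i^t$ consist of the goods of $B_i$ in the positions $\ell$ with $t(\ell)=t$. The scan accepts every good of $A_i\cap F_i(t)$ that it meets while it holds fewer than $q_1+\dots+q_t$ goods. Therefore $B_i^t$ consists of the first $q_t$ goods of
\begin{equation}\label{eq:block}
(A_i\cap F_i(t))\setminus(B_i^1\cup\dots\cup B_i^{t-1}),
\end{equation}
or of all of them if there are fewer.

\begin{lemma}\label{lem:disjoint1}
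The bundles $B_1,\dots,B_n$ are pairwise disjoint. Moreover, $c(B_j)$ is at least half of the cost of the goods that agent $j$ reserves in the full rehearsal.
\end{lemma}
\begin{proof}
We first show by induction on $t$ that, in the full rehearsal, all of $B_j^t$ is reserved by the end of $j$'s turn in round $t$. At the start of that turn, every free good lies in $F_j(t)$ by Lemma~\ref{lem:compare}, and none lies in $B_j^1\cup\dots\cup B_j^{t-1}$ by induction. So her free approved goods all belong to the set \eqref{eq:block} for agent $j$. For each $g\in B_j^t$, at that moment,
\begin{equation}\label{eq:shallow}
|\{h\in A_j\setminus U:h\preceq g\}|\leq q_t .
\end{equation}
As $q_t\leq Q_t$, the induction step follows. In this turn she reserves at most $Q_t\leq 2q_t$ goods of the set \eqref{eq:block}, whose first $q_t$ goods form $B_j^t$. Summing over $t$ proves the second statement.

Now fix $g\in B_j^t$ and $i\neq j$. We show that, in the rehearsal without $i$, the good $g$ is reserved at every turn of $i$ that follows $j$'s turn in round $t$.

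\textit{Case 1:} Agent $j$ precedes $i$ in round $t$. At $j$'s turn, Lemma~\ref{lem:compare} gives $|U\setminus U^{-i}|\leq s_{t-1}$. By \eqref{eq:shallow}, at most $q_t+s_{t-1}=Q_t$ goods of $A_j$ up to $g$ are free in the rehearsal without $i$. So $g$ is reserved after this turn.

\textit{Case 2:} Agent $i$ precedes $j$ in round $t$. The same count is now at most $q_t+s_t\leq Q_{t+1}$. If there is a round $t+1$, then $j$ precedes $i$ in it, and $g$ is reserved before $i$'s turn.

Finally, suppose that $g\in B_j^t\cap B_i^{t'}$. By symmetry, assume that $j$'s turn in round $t$ comes before $i$'s turn in round $t'$. We have just shown that $g\notin F_i(t')$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:ordinal}
For $n$ agents with cost utilities and free disposal, there is a deterministic, strategyproof, polynomial time mechanism that gives every agent $i$ at least $\MMS_i^{7n}$ and attains at least half of the optimal welfare.
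\end{theorem}
\begin{proof}
The mechanism above runs in polynomial time, returns an allocation by Lemma~\ref{lem:disjoint1}, and is strategyproof by Lemma~\ref{lem:menu}. Each agent's quotas sum to at least $m$, so the full rehearsal reserves all approved goods. The welfare bound thus follows from Lemma~\ref{lem:disjoint1}.

If $t=t(\ell)\geq 2$, then $\ell\geq q_1+\dots+q_{t-1}+1=(3^{t-2}+3)/2$. Hence $s_{t(\ell)}\leq 6\ell-5$, which also holds for $\ell=1$. At most $(n-1)s_t$ goods lie outside $F_i(t)$. The scan therefore accepts at least $\ell$ of the first
\[
(n-1)s_{t(\ell)}+\ell\ \leq\ n+6n(\ell-1)
\]
goods of $A_i$, whenever $A_i$ has that many. So the $\ell$-th good of $B_i$ costs at least as much as each good of $A_i$ with rank between $n+6n(\ell-1)$ and $n+6n\ell-1$. Let $A_i^-$ be $A_i$ without its first $n-1$ goods. Summing over $\ell$ gives $c(B_i)\geq c(A_i^-)/(6n)$.

In any partition of $M$ into $7n$ bundles, more than $6n$ bundles avoid the first $n-1$ goods of $A_i$. One of these is worth at most $c(A_i^-)/(6n)$ to agent $i$. Thus $c(B_i)\geq\MMS_i^{7n}$.\qed
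\end{proof}

\subsection{A Multiplicative Guarantee}\label{sec:main}

Consider an agent who approves $n-1$ very expensive goods and many cheap ones. Her maximin fair share is the total cost of the cheap goods. If the others take the expensive goods, then a $1/(6n)$ part of the cheap ones is a poor approximation. We therefore let agents who find an expensive good join the rehearsal later. For this to be safe, the bundles offered before an agent joins must cost no more than that good.

A plain budget constraint will not do. The best bundle within a budget may use goods far down the agent's list, where the other rehearsals do not reserve them. We instead bound the number of goods taken at each scale of costs. For very cheap goods, we use a budget that decreases slowly along the order $\prec$. This second device is what removes the dependence on $m$.

\paragraph{Weights and Bands.}
Let $w(g)$ be the least power of two that is at least $c(g)$, so that $c(g)\leq w(g)<2c(g)$. A \emph{class} is a nonempty set consisting of all goods of one weight. Let $k$ be the number of classes, and put
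\[
\Lambda=2^{13+\lceil\log n\rceil},\qquad L=\min\{k,\log\Lambda\}.
\]
Let $\sigma$ be the least of $32,32^2,32^3,\dots$ that is at least $\sqrt L$. Then $\sigma\leq32\sqrt L\leq\Lambda$.

For a power $x$ of $32$, let $S_x=\{g:w(g)\leq x/\Lambda\}$. Let $\bands_x$ be the partition of $M$ into $S_x$ and the classes outside $S_x$. We call its parts \emph{bands}. Each band has a \emph{unit}, namely
\[
\lambda_x(S_x)=x,\qquad \lambda_x(Z)=x/\sigma\quad\text{for every other }Z\in\bands_x .
\]

\paragraph{The Rehearsal.}
In every round the agents take turns in the order $1,\dots,n$. In the \emph{opening round}, each agent reserves her first free approved good, if there is one. This is her \emph{opening good}. If there is none, we regard its cost as $0$.

Let $x^*$ be the least power of $32$ that is at least $c(M)$. After the opening round there is a \emph{stage} for each power $x$ of $32$, in increasing order, from the largest one not exceeding $\min_g c(g)$ up to $32x^*$. An agent is \emph{active} in stage $x$ of a rehearsal if she takes part in it and her opening good in that rehearsal costs less than $x$. Stage $x$ has two rounds.
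\begin{itemize}
\item[$\blacktriangleright$] In the \emph{sweep round}, each active agent makes a claim on every band $Z\in\bands_{x/32}$, with quota $32\lambda_{x/32}(Z)$.
\item[$\blacktriangleright$] In the \emph{offer round}, each active agent makes a claim on every band $Z\in\bands_x$, with quota $16\lambda_x(Z)$.
\end{itemize}
Quotas and weights are powers of two, and each band is either a class or has all its weights below the quota. So Lemma~\ref{lem:compare} applies to these claims.

Let $F_i(x)$ be the set of free goods at agent $i$'s turn in the offer round of stage $x$, in the rehearsal without $i$. For a stage $x\leq x^*$, define
\[
D_i(x)=S_x\cap\bigl(F_i(x)\setminus F_i(32x)\bigr),\qquad
\beta_{i,x}(g)=x-\frac4\Lambda\, c(\{h\in D_i(x):h\preceq g\}).
\]
Let $\hat c_x(g)$ be $c(g)$ rounded up to a multiple of $x/(m\Lambda)$. Then $c(T)\leq\hat c_x(T)\leq c(T)+x/\Lambda$ for every $T\subseteq M$.

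\paragraph{The Mechanism.}
The menu of agent $i$ contains the empty set and every single good that is free at her turn in the opening round. For each stage $x\leq x^*$, it also contains two kinds of bundles.
\begin{itemize}
\item[$\blacktriangleright$] A \emph{class bundle} is a subset of $F_i(x)\setminus S_x$ that meets at most $\sigma$ classes and has weight at most $x/\sigma$ in each.
\item[$\blacktriangleright$] A \emph{budget bundle} is a set $T\subseteq F_i(x)\cap S_x$ that is empty or satisfies $\hat c_x(T)\leq\beta_{i,x}(g)$, where $g$ is the last good of $T$.
\end{itemize}
The menu does not depend on $A_i$. It is closed under subsets, because $\beta_{i,x}$ is non-increasing along $\prec$.

Agent $i$ receives a most costly menu bundle $B_i\subseteq A_i$. In a tie she receives her opening good from the full rehearsal, if that is optimal. Otherwise, if $B_i\neq\emptyset$, we fix a stage and a kind that provide $B_i$, and say that she \emph{chooses} that stage. A class bundle from stage $x$ is always taken to be a prefix of $A_i\cap F_i(x)\cap Z$ within each class $Z$. This loses nothing, since the goods of a class have equal weight.

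Every bundle from stage $x$ costs at most $x$ and contains only goods of weight at most $x/\sigma$. By the tie-breaking rule, \emph{an agent who chooses stage $x$ is active in stage $x$, and in all later stages, of the full rehearsal}.

We need three lemmas to prove that the bundles are disjoint. The first collects some estimates.

\begin{lemma}\label{lem:sums}
Let $x\leq x^*$ be a stage.
\begin{itemize}
\item[i)] Every subset of $F_i(x)\cap S_x$ of cost at most $x/2$ is a budget bundle for agent $i$.
\item[ii)] Let $Z\in\bands_x$.Every band used up to the end of stage $x$ is contained in $Z$ or disjoint from it. Suppose that in each round after the opening round we select at most one agent. The quotas of the selected agents' claims on subsets of $Z$ add up to at most $4\lambda_x(Z)$ before the offer round of stage $x$, and at most $20\lambda_x(Z)$ including that round.
\end{itemize}
\end{lemma}
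\begin{proof}
\textit{i)} The goods of $D_i(x)$ are reserved in three rounds, by claims with quotas $16x$, $32x$ and $512x$. Hence $c(D_i(x))\leq560nx$. As $\Lambda\geq8192n$, the budget $\beta_{i,x}$ is always at least $0.7x\geq x/2+x/\Lambda$.

\textit{ii)} The first statement holds because $S_x$ grows with $x$. If $Z\neq S_x$, then $Z$ has been a band in every round. The sweep round of stage $x$ contributes one unit, and the earlier stages contribute at most $17\sum_{d\geq1}32^{-d}<1$ unit.

Now let $Z=S_x$. The bands of $\bands_{x/32^e}$ inside $Z$ are $S_{x/32^e}$ and at most $5e$ classes. The quota on each of these classes is $1/\sigma$ times the quota on $S_{x/32^e}$. So all these quotas together are at most $1+e$ times the latter. Stage $x/32^d$ has $e=d+1$ in its sweep round and $e=d$ in its offer round. The total before the offer round of stage $x$ is thus at most
\[
x\Bigl(2+\sum_{d\geq1}\frac{(2+d)+16(1+d)}{32^d}\Bigr)
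=x\Bigl(2+\frac{18}{31}+\frac{544}{961}\Bigr)<4x .
\]
In both cases the offer round adds $16$ units.\qed
\end{proof}

The second lemma bounds the effect of leaving out one agent.

\begin{lemma}\label{lem:without}
Fix an agent $i$ and a stage $x\leq x^*$.
\begin{itemize}
\item[i)] We always have $U^{-i}\subseteq U$, and $|U\setminus U^{-i}|\leq1$ throughout the opening round.
\item[ii)] If $i$ is active in stage $x$ of the full rehearsal, then the same agents of $N\setminus\{i\}$ are active in stage $x$ of both rehearsals.
\item[iii)] Let $Z\in\bands_x$ be a band whose goods each weigh at most $x/\sigma$. Then $w((U\setminus U^{-i})\cap Z)\leq21\lambda_x(Z)$ throughout stage $x$. If $i$ is active in stage $x$ of the full rehearsal, the bound is $5\lambda_x(Z)$ before her turn in its offer round.
\end{itemize}
\end{lemma}
\begin{proof}
For the opening round, apply Lemma~\ref{lem:compare} with unit weights and quotas. This gives $U^{-i}\subseteq U$ and $|U\setminus U^{-i}|\leq1$ throughout that round.

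Consequently, the opening good of each $j\neq i$ costs at least as much in the rehearsal without $i$ as in the full one. Every agent who is active in the former is therefore active in the latter. Also, the full rehearsal has at least as many opening goods of cost at least $x$, and so at least as many inactive participants. It has only one more participant, so it has at most one additional active agent in each stage. If $i$ is active, this agent is $i$, which proves \textit{ii)}.

Lemma~\ref{lem:compare} now shows that the inclusion persists, completing \textit{i)}. It also bounds $w((U\setminus U^{-i})\cap Z)$ by its value after the opening round, plus the quotas of the additional agents' claims on subsets of $Z$. The first term is at most the weight of one good of $Z$, and so at most one unit. Lemma~\ref{lem:sums}\textit{ii)} bounds the second term and gives \textit{iii)}.\qed
\end{proof}

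The third lemma is the key step. An agent's optimal bundle stays near the top of her list, even though finding a budget bundle involves a knapsack problem.

\begin{lemma}\label{lem:depth}
Suppose that agent $j$ chooses stage $x$, and let $g\in B_j$. Let $y$ be a stage with $x\leq y\leq x^*$, and let $Z\in\bands_y$ contain $g$. Then
\[
w(\{h\in A_j\cap F_j(y)\cap Z:h\preceq g\})\leq6\lambda_y(Z).
\]
\end{lemma}
\begin{proof}
We first show that, for every stage $z$ with $x<z\leq x^*$ and also for $z=32x$,
\begin{equation}\label{eq:exhaust}
c(A_j\cap F_j(z)\cap S_z)\leq x .
\end{equation}
If $x=x^*$, this is immediate from $c(M)\leq x^*$. Otherwise $32x\leq z\leq x^*$. If \eqref{eq:exhaust} failed, an inclusion-minimal subset of cost greater than $x$ would cost at most $x+z/\Lambda\leq z/2$. By Lemma~\ref{lem:sums}\textit{i)} it would be in her menu. This contradicts the optimality of $B_j$, since $c(B_j)\leq x$.

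\textit{Case 1:} $Z\neq S_y$. Then $g\notin S_x$, so $B_j$ is a class bundle. Its part in $Z$ is a prefix of $A_j\cap F_j(x)\cap Z$ of weight at most $x/\sigma$. The bound follows from $F_j(y)\subseteq F_j(x)$.

\textit{Case 2:} $Z=S_y$ and $y>x$. By \eqref{eq:exhaust}, the set in the statement has weight at most $2x$.

\textit{Case 3:} $Z=S_y$ and $y=x$. Then $B_j$ is a budget bundle. Write $H=A_j\cap F_j(x)\cap S_x$ and $\beta=\beta_{j,x}$. It suffices to treat the last good $g$ of $B_j$, and to show that the goods of $H$ up to $g$ cost at most $3x$. This is clear if $H$ is itself a budget bundle.

Otherwise, let $P$ be the longest prefix of $H$ that is a budget bundle, and let $a$ be the next good of $H$. Then $c(P)\leq x$ and $\hat c_x(P\cup\{a\})>\beta(a)$. Both $c(a)$ and the rounding error are at most $x/\Lambda$. Using the optimality of $B_j$, we obtain
\[
\beta(g)\ \geq\ c(B_j)\ \geq\ c(P)\ >\ \beta(a)-2x/\Lambda .
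\]
By the definition of $\beta$, the goods $h\in D_j(x)$ with $a\prec h\preceq g$ cost less than $x/2$ in total. The goods of $H\setminus D_j(x)$ lie in $A_j\cap F_j(32x)\cap S_{32x}$, so they cost at most $x$ by \eqref{eq:exhaust}. The goods of $H$ up to $g$ therefore cost at most $c(P)+c(a)+x/2+x\leq3x$.\qed
\end{proof}

\begin{lemma}\label{lem:disjoint2}
The bundles $B_1,\dots,B_n$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Opening goods of the full rehearsal are distinct. So suppose that agent $i$ chooses a stage $y$, and let $g\in B_j$ with $j\neq i$. If $j$ also chooses a stage $x$, we may assume by symmetry that $x<y$, or that $x=y$ and $j<i$. We show that $g\notin B_i$.

\textit{Case 1:} Agent $j$ receives her opening good $g$. If $w(g)>y/\sigma$, then $g\notin B_i$. Otherwise $j$ is active in stage $y$ of the full rehearsal, and by Lemma~\ref{lem:without}\textit{ii)} also of the rehearsal without $i$.

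At her opening turn, all goods of $A_j$ before $g$ lie in $U$. At most one of them lies outside $U^{-i}$, and if there is one, she reserves it in the rehearsal without $i$. From then on, in that rehearsal, $g$ is either reserved or is her first free approved good. Her quota on its band in the sweep round of stage $y$ is at least $y/\sigma\geq w(g)$. Hence $g\notin F_i(y)$.

\textit{Case 2:} Agent $j$ chooses stage $y$, and $j<i$. Let $Z\in\bands_y$ contain $g$, and put $E=\{h\in A_j\cap Z:h\preceq g\}$. At $j$'s turn in the offer round we have $E\setminus U\subseteq F_j(y)$, because $U^{-j}\subseteq U$. By Lemmas~\ref{lem:depth} and~\ref{lem:without}\textit{iii)}, at that moment,
\[
w(E\setminus U^{-i})\leq w(E\setminus U)+w((U\setminus U^{-i})\cap Z)\leq(6+5)\lambda_y(Z).
\]
By Lemma~\ref{lem:without}\textit{ii)}, agent $j$ is active in the rehearsal without $i$, and her quota is $16\lambda_y(Z)$. So $g$ is reserved after her turn, and $g\notin F_i(y)$.

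\textit{Case 3:} Agent $j$ chooses a stage $x\leq y/32$. Let $Z\in\bands_{y/32}$ contain $g$, and define $E$ as before. Each good of $Z$ weighs at most $y/(32\sigma)$. Applying the same two lemmas at $j$'s turn in the offer round of stage $y/32$ gives
\[
w(E\setminus U^{-i})\leq(6+21)\lambda_{y/32}(Z).
\]
This remains true later, since $U^{-i}$ only grows. Both agents are active in stage $y$ of the full rehearsal, so $j$ is active in stage $y$ of the rehearsal without $i$. In its sweep round she makes a claim on $Z$ with quota $32\lambda_{y/32}(Z)$. Again $g\notin F_i(y)$.\qed
\end{proof}

It remains to show that every menu contains a good bundle.

\begin{lemma}\label{lem:fair}
Every agent $i$ has $v_i(B_i)\geq\MMS_i^n/(10752\,\sigma)$.
\end{lemma}
\begin{proof}
Assume that $\mu=\MMS_i^n$ is positive, and let $x$ be the largest power of $32$ with $x\leq\mu/168$. Since $x>\mu/5376$, it suffices to find a menu bundle in $A_i$ of cost at least $x/(2\sigma)$. We may assume that $i$'s opening good costs less than this. Throughout the proof, opening goods are those of the full rehearsal.

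Let $r\geq1$ be the number of agents whose opening good costs less than $\mu/2$, and let $A'$ be $A_i$ with all opening goods removed. In a partition attaining $\mu$, at least $r$ bundles avoid the $n-r$ opening goods of cost at least $\mu/2$. The other opening goods cost less than $r\mu/2$ in total. Therefore
\begin{equation}\label{eq:mass}
w(A')\geq c(A')\geq r\mu/2\geq84rx .
\end{equation}
Every good of $A'$ was free at $i$'s opening turn, so it weighs less than $x/\sigma$. In particular, $x$ is a stage, and $x\leq x^*$.

At most $r$ agents are active in any stage $y\leq x$. By Lemma~\ref{lem:sums}\textit{ii)} and the inclusion $U^{-i}\subseteq U$, every band $Z\in\bands_y$ of such a stage satisfies
\[
w(A'\cap Z\cap F_i(y))\geq w(A'\cap Z)-20r\lambda_y(Z).
\]
Call $Z$ \emph{rich at $y$} if $w(A'\cap Z)\geq21r\lambda_y(Z)$. In that case $A'\cap Z\cap F_i(y)$ has weight at least $\lambda_y(Z)$.

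\textit{Case 1:} $S_x$ is rich at $x$. Then $A'\cap S_x\cap F_i(x)$ costs at least $x/2$. An inclusion-minimal subset of cost at least $x/4$ costs at most $x/4+x/\Lambda$. It is a budget bundle by Lemma~\ref{lem:sums}\textit{i)}.

\textit{Case 2:} Some other band is rich at $x$. This band is a class whose weight divides $x/\sigma$. It therefore provides a class bundle in $A_i$ of weight exactly $x/\sigma$, and so of cost at least $x/(2\sigma)$.

\textit{Case 3:} No band is rich at $x$. Consider the classes outside $S_x$ that meet $A'$. Their weights lie strictly between $x/\Lambda$ and $x/\sigma$, so there are at most $L\leq\sigma^2$ of them. At most $\log\sigma\leq\sigma$ of them consist of goods heavier than $x/\sigma^2$. Call one of the remaining classes $Z$ \emph{useful} if $w(A'\cap Z)\geq21rx/\sigma^2$.

There are at least $\sigma$ useful classes. Otherwise, adding the contributions of $S_x$, of the heavy and the useful classes, and of all other classes, we would get
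\[
w(A')<21rx+2\sigma\cdot\frac{21rx}{\sigma}+\sigma^2\cdot\frac{21rx}{\sigma^2}=84rx,
\]
contrary to \eqref{eq:mass}.

Let $y=x/\sigma$. This is a power of $32$ that exceeds the cost of a good in a useful class, so it is a stage. Each useful class lies outside $S_y$ and is rich at $y$, and the weight of its goods divides $y/\sigma$. Take weight exactly $y/\sigma$ of $A'\cap F_i(y)$ from each of $\sigma$ useful classes. This is a class bundle of stage $y$, and it costs at least $y/2=x/(2\sigma)$.\qed
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For $n$ agents with cost utilities and free disposal, there is a deterministic, strategyproof, polynomial time mechanism that returns an $\alpha$-MMS allocation with
\[
\alpha=\frac{2^{-19}}{\sqrt{\min\{k,\ 13+\lceil\log n\rceil\}}},
\]
where $k$ is the number of distinct values of $\lceil\log c(g)\rceil$.
\end{theorem}
\begin{proof}
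The mechanism returns an allocation on every profile of reports by Lemma~\ref{lem:disjoint2}, and is strategyproof by Lemma~\ref{lem:menu}. The guarantee follows from Lemma~\ref{lem:fair}, since $10752\,\sigma\leq344064\sqrt L<2^{19}\sqrt L$.

There are $O(1+\log(c(M)/\min_gc(g)))$ stages, so the rehearsals take polynomial time. The best class bundle of a stage is found by taking the longest permitted prefix in each class and keeping the $\sigma$ most costly prefixes. For the best budget bundle, we try each possible last good. What remains is a knapsack problem with profits $c$ and sizes $\hat c_x$. In units of $x/(m\Lambda)$, the sizes are integers and the capacity is at most $m\Lambda=O(mn)$. Dynamic programming therefore solves it exactly in polynomial time.\qed
\end{proof}

\begin{remark}
The number $k$ is at most the number of distinct costs, and at most $2+\log(\max_gc(g)/\min_gc(g))$. If either is bounded, Theorem~\ref{thm:main} gives a constant fraction of the MMS for all $n$ and $m$.
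\end{remark}

\begin{remark}
The numerical costs are needed for Theorem~\ref{thm:main}, by an argument of Amanatidis et al.~\cite{ABM16}. Suppose that an $\alpha$-MMS rule, with $\alpha>0$, sees only $\prec$ and the approvals, and let everyone approve $M$. The first $n$ goods must go to different agents, as the others might have negligible cost. If the first $p-1$ goods are very expensive and all others cost $1$, the holder of the $p$-th good needs $\alpha\lfloor(m-p+1)/(n-p+1)\rfloor$ goods. Summing over $p\leq n$ and letting $m$ grow gives $1/\alpha\geq 1+\frac12+\dots+\frac1n$.
\end{remark}

\section{Pareto Efficient Allocations for Two Agents}\label{sec:two}

With two agents, no approved good has to be discarded. In \emph{Sequential Allocation}, the agents follow a fixed picking sequence. At each turn an agent takes her first remaining approved good, or passes if there is none. Botan et al.~\cite{BRSW23} prove strategyproofness for particular sequences. For two agents it holds for every sequence that gives both agents infinitely many turns, much as it does for Balanced Like~\cite{AAGW15}. The ratio $2/3$ below is the one obtained for publicly known rankings in~\cite{ABM16}.

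\begin{proposition}\label{prop:two}
For two agents with cost utilities, Sequential Allocation is strategyproof and Pareto efficient for every picking sequence in which both agents have infinitely many turns. The sequence that repeats $1,2,2$ returns a $2/3$-MMS allocation.
\end{proposition}
\begin{proof}
The outcome can also be computed by scanning the approved goods in order. Each goes to the approver with the earliest unused turn, and uses up that turn. Indeed, this is what happens to the first approved good, and we may delete that good and that turn and apply induction. Every approved good goes to an approver, so the outcome is Pareto efficient.

Fix an agent $i$ and the report $A_j$ of the other agent. Compare the truthful run with a run in which $i$ misreports. We claim that, after every step of the scan, she holds at least as many goods of $A_i$ in the truthful run. Since costs are non-increasing, this implies strategyproofness.

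It suffices to consider a step at which the two counts are equal and she receives some $g\in A_i$ in the untruthful run. If $g\notin A_j$, she also receives it in the truthful run. Suppose that $g\in A_j$. The truthful run has given her all earlier goods of $A_i\setminus A_j$. As the counts are equal, she holds at least as many goods of $A_j$ in the untruthful run. All other earlier goods of $A_j$ have gone to $j$. So in the untruthful run, $i$ has used at least as many turns and $j$ has used at most as many. Since $i$ wins $g$ there, she wins it in the truthful run too.

Under the sequence $1,2,2,1,2,2,\dots$, the successive picks of agent $1$ have ranks at most $1,4,7,\dots$ in $A_1$. She gets at least $c(A_1)/3\geq\frac23\MMS_1^2$. The picks of agent $2$ have ranks at most $2,3,5,6,\dots$ in $A_2$. She gets at least two thirds of the cost of $A_2$ without its first good. That cost is at least $\MMS_2^2$, since one bundle of any bipartition avoids that good.\qed
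\end{proof}

\section{Conclusion}\label{sec:concl}

Under cost utilities and free disposal, deterministic strategyproofness is compatible with maximin guarantees that do not deteriorate as goods are added. The loss is a constant factor in the number of bundles, or a factor of $O(\sqrt{\log n})$ in value.

Two questions remain. The first is whether a constant fraction of the MMS can be guaranteed for all $n$ and all costs. In our proof, the only non-constant loss comes from the $O(\log n)$ classes whose goods are too cheap to satisfy an agent on their own and too costly for a budget bundle. The second is whether free disposal is necessary. For three or more agents, we do not know whether a strategyproof and Pareto efficient mechanism can guarantee a fraction of the MMS that is independent of the number of goods.

\begin{thebibliography}{99}

\bibitem{ARS22}
Akrami, H., Rezvan, R., Seddighin, M.: An EF2X allocation protocol for restricted additive valuations. In: Proceedings of IJCAI (2022)

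\bibitem{AAGW15}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: Analysing a food bank problem. In: Proceedings of IJCAI (2015)

\bibitem{ABCM17}
Amanatidis, G., Birmpas, G., Christodoulou, G., Markakis, E.: Truthful allocation mechanisms without payments: Characterization and implications on fairness. In: Proceedings of EC (2017)

\bibitem{ABM16}
Amanatidis, G., Birmpas, G., Markakis, E.: On truthful mechanisms for maximin share allocations. In: Proceedings of IJCAI (2016)

\bibitem{BEF21}
Babaioff, M., Ezra, T., Feige, U.: Fair and truthful mechanisms for dichotomous valuations. In: Proceedings of AAAI (2021)

\bibitem{BFM26}
Babaioff, M., Feige, U., Manaker Morag, N.: Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211 (2026)

\bibitem{BM24}
Babaioff, M., Manaker Morag, N.: On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131 (2024)

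\bibitem{BRSW23}
Botan, S., Ritossa, A., Suzuki, M., Walsh, T.: Maximin fair allocation of indivisible items under cost utilities. arXiv:2407.13171 (2024)

\bibitem{B11}
Budish, E.: The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. Journal of Political Economy \textbf{119}(6), 1061--1103 (2011)

\bibitem{CFPT22}
Camacho, F., Fonseca-Delgado, R., Pino P\'erez, R., Tapia, G.: Generalized binary utility functions and fair allocations. Mathematical Social Sciences (2022)

\bibitem{CLPP13}
Chen, Y., Lai, J.K., Parkes, D.C., Procaccia, A.D.: Truth, justice, and cake cutting. Games and Economic Behavior \textbf{77}(1), 284--297 (2013)

\bibitem{CGG13}
Cole, R., Gkatzelis, V., Goel, G.: Mechanism design for fair division: Allocating divisible items without payments. In: Proceedings of EC (2013)

\bibitem{HPPS20}
Halpern, D., Procaccia, A.D., Psomas, A., Shah, N.: Fair division with binary valuations: One rule to rule them all. In: Proceedings of WINE (2020)

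\bibitem{HSS22}
Hosseini, H., Searns, A., Segal-Halevi, E.: Ordinal maximin share approximation for goods. Journal of Artificial Intelligence Research \textbf{74} (2022)

\bibitem{HZ25}
Huang, X., Zhou, S.: An FPTAS for 7/9-approximation to maximin share allocations. arXiv preprint (2025)

\bibitem{KPW18}
Kurokawa, D., Procaccia, A.D., Wang, J.: Fair enough: Guaranteeing approximate maximin shares. Journal of the ACM \textbf{65}(2), 1--27 (2018)

\bibitem{MTW26}
Ma, M., Tao, B., Wang, F.: Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670 (2026)

\end{thebibliography}
\end{document}
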